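# Split jackknife estimation of mutual information at the optimal oracle rate for smooth copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural benchmark for an estimator of mutual information (MI) is the oracle that averages the true log density ratio over the sample. For two random vectors of total dimension $d$, the jackknife kernel estimator of Zeng, Xia, and Tong is within $O_P(n^{-3/(d+3)})$ of this oracle under regularity conditions. We determine the best possible rate. We assume continuous marginals and positive copula densities whose logarithms, on the logit scale, have Hölder norms of order $s$ that grow at most polynomially. This allows the unbounded densities of the Gaussian and Clayton copulas. The optimal rate in probability is then $n^{-4s/(4s+d)}$ for every $s>0$, including the range where it is faster than root-$n$. If $s$ is known only to lie in a compact interval, the optimal rate is $(\sqrt{\log\log n}/n)^{4s/(4s+d)}$. Both rates are attained by rank-based estimators that converge almost surely to MI, finite or infinite, for every distribution.

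mutual information | copula | oracle estimator | minimax rate | adaptive estimation

---

Mutual information measures dependence of any form and is unchanged by strictly increasing transformations of the coordinates. It is therefore natural to estimate it from ranks. Zeng, Xia, and Tong (1) did so by maximizing a leave-one-out kernel estimate over a common bandwidth. Their main theorem compares the resulting estimator, JMI, with the oracle $\hat I_0$ that knows the densities. Under conditions on the copula, the kernel, and the bandwidth, it gives
$$\widehat{JMI}-\hat I_0=O_P(n^{-3/(d+3)}).\tag{1}$$
Under another regularity condition, it also shows that JMI diverges when MI is infinite. Rates faster than root-$n$ matter here, because the oracle itself has a much smaller error when dependence is weak.

Three groups of results are closely related. The first concerns nearest-neighbor estimators (2). Berrett, Samworth, and Yuan (3) matched the entropy oracle up to $o_P(n^{-1/2})$ for smoothness $s>d/2$, allowing unbounded support. The second group expands the functional around a pilot estimate. For entropy-type functionals of densities bounded away from zero and infinity, this gives efficiency for $s>d/4$ and the rate $n^{-4s/(4s+d)}$ below that threshold (4–7). Adaptation in squared error below the threshold costs a power of $\log n$ (8). Recent estimators based on density ratios (9) and transport maps (10) reach the root-$n$ rate for $s>d/2$. These two groups assume smoothness in the observed coordinates. The third group uses ranks (1, 11, 12) and needs no smoothness of the marginals. However, the Hölder conditions commonly used to obtain its rates exclude even the dependent Gaussian copulas (13). We know of no earlier result that identifies the optimal distance to the oracle when $s>d/4$, even with known marginals.

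In this paper, we replace the exponent $3/(d+3)$ in Eq. **1** by $4s/(4s+d)$ and prove that it cannot be improved. The new exponent is larger whenever $s>3/4$. For a bivariate copula with $s=2$, it is $4/5$ instead of $3/5$. Our estimator uses only ranks, and the copula density may tend to zero or infinity at the boundary. The regularity conditions of ref. 1 are listed in a supplement that was not available to us, so we compare rates and state our own assumptions in full. All proofs are in *SI Appendix*.

> **Significance.** A root-$n$ error bound says little about a mutual information that is itself smaller than $n^{-1/2}$. For a class of smooth, possibly unbounded copula densities, we find how closely the oracle can be followed. As a consequence, much smaller values of MI can be estimated from ranks with vanishing relative error.

## MI and Its Oracle Estimation

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)\in\mathbb R^P\times\mathbb R^Q$, and let $d=P+Q\ge2$. MI is the Kullback–Leibler divergence of the law of $Z$ from the product of the laws of $X$ and $Y$.

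Suppose that the coordinates have continuous distribution functions, and let $F$ apply these functions coordinatewise. Let $c$ be the density of $F(Z)$, and let $c^\circ$ be the product of the copula densities of $X$ and $Y$. With $r=(c/c^\circ)\circ F$,
$$MI=E\log r(Z),\qquad \hat I_0=\frac1n\sum_{i=1}^n\log r(Z_i).$$

Write $\|\cdot\|$ for the supremum norm. The norm $\|\cdot\|_{C^s}$ adds the supremum norms of all derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of the highest ones. Let $\Lambda(t)=1/(1+e^{-t})$ act coordinatewise.

**Definition.** The class $\mathcal C(s,B)$ consists of the laws with continuous one-dimensional marginals for which $c$ and $c^\circ$ are positive on $(0,1)^d$ and
$$\|\log c\circ\Lambda\|_{C^s([-t,t]^d)}+\|\log c^\circ\circ\Lambda\|_{C^s([-t,t]^d)}\le Bt^B\quad\text{for all }t\ge1.\tag{2}$$

For a suitable $B$, Eq. **2** holds for every $c\in C^s([0,1]^d)$ that is bounded away from zero. It also holds, for every $s$, for nonsingular Gaussian copulas and for Clayton copulas with positive parameter (*SI Appendix, section F*).

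We first explain why we do not maximize over a bandwidth. Let $P=Q=1$, let $u_i,v_i$ be the ranks divided by $n$, and put $K_h=K(\cdot/h)/h$. The criterion maximized in ref. 1 is
$$\hat I_3(h)=\frac1n\sum_{i}\log\frac{(n-1)\sum_{j\ne i}K_h(u_i-u_j)K_h(v_i-v_j)}{\sum_{j\ne i}K_h(u_i-u_j)\sum_{j\ne i}K_h(v_i-v_j)}.$$

**Theorem 1.** *Let $P=Q=1$, and let $K$ be a continuous symmetric probability density. There is a polynomial copula density, positive on $[0,1]^2$, for which $\liminf_n\sup_{h>0}\hat I_3(h)>MI$ almost surely.*

This does not contradict Eq. **1**, which carries a condition on the bandwidth. It shows that some such condition is necessary.

## Split Jackknife Estimation of MI

Let $Y'$ be a copy of $Y$ that is independent of $X$. For a positive function $\varphi$ with finite expectations below,
$$E\log\varphi(Z)-E\varphi(X,Y')+1=MI-E\Big\{\frac\varphi r-1-\log\frac\varphi r\Big\}(Z).\tag{3}$$
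The left side is the variational bound of Nguyen, Wainwright, and Jordan (14). We delete half of the sample, fit $\varphi$ on the rest, and evaluate the bound on the deleted half. We then estimate the last expectation in Eq. **3**, which is the loss of the fit, and add it back. Estimating the loss of a pilot is familiar from the construction of confidence sets (15), and the quadratic and cubic corrections follow the approach of refs. 4–7.

Fix an integer $\ell\ge0$. It plays the role of a kernel order and covers all $s\le\ell+1$.

**Estimation on One Box.** The input is a number $x\ge1$ and $4N$ pairs $(W_i,W_i')$ of points in $[0,1)^d$. Divide the pairs into batches $t=0,1,2,3$ of size $N$. Let $\hat p_t$ and $\hat q_t$ be the empirical measures of the $W_i$ and the $W_i'$ in batch $t$.

For a power of two $m$, cut the cube into $m^d$ equal half-open cells. Let $\mathcal V_m^e$ be the space of functions that are polynomials on each cell, of degree at most $e$ in each variable. Let $\Pi_m$ be the $L^2$ projection onto $\mathcal V_m^\ell$. Let $L_m(z,z')$ be the projection kernel of $\mathcal V_m^{6\ell}$, and write $L_m\mu=\int L_m(\cdot,z')\,\mu(dz')$ for a signed measure $\mu$.

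*Pilot.* Put $\zeta_m=(m^d/N)^{1/2}\log^2N$, and call $m$ admissible if $\zeta_m\le1$. Define
$$p_m=\max(L_m\hat p_0,N^{-1}),\quad q_m=\max(L_m\hat q_0,N^{-1}),\quad g_m=\Pi_m\frac{p_m}{q_m},\quad w_m=\Pi_m\frac1{p_m}.$$
Following Lepski (16), let $\hat m$ be the smallest admissible $m$ such that
$$\|g_m-g_{m'}\|+\|w_m-w_{m'}\|\le\zeta_{m'}\quad\text{for all admissible }m'\ge m.$$
Set $g=g_{\hat m}$ and $w=w_{\hat m}$. If $\inf g\le0$, replace $g$ by 1.

*Loss estimates.* Let $\mathcal M=\{16^j:j\ge0,\ 16^{jd}\le N^2/\log^4N\}$ and $\hat\sigma_t=\hat p_t-g\hat q_t$. For $m\in\mathcal M$, put $k=m^{3/4}$ and
$$\hat\tau=\tfrac12w(1-wL_k\hat p_3)+\tfrac13w^2L_k\hat\sigma_3,$$
$$F_m=\tfrac12wL_m\hat\sigma_1+\hat\tau\,L_k\hat\sigma_1,\qquad D_m=\int F_m\,d\hat\sigma_2 .$$

*Selection.* Let $V_m$ be the unbiased sample variance of $F_m(W_i)-g(W_i')F_m(W_i')$ in batch 2, and put $\lambda_m=(xm^d)^{1/2}/N$. Let $\mathcal I_m$ be the closed interval with center $D_m$ and radius
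$$\Big(\frac{2xV_m}N\Big)^{1/2}+\frac{5x(1+\|g\|)\|F_m\|}{N-1}+\lambda_m.\tag{4}$$
The first two terms come from the empirical Bernstein inequality (17). Start from 0, go through $\mathcal M$ in increasing order, and at each $m$ move to the nearest point of $\mathcal I_m$. Call the final value $\hat D$. This is a variant of the rule of intersecting confidence intervals (18).

The output is $(g,\hat D)$.

**Combining the Boxes.** As in transformation estimators of copula densities (19), we handle the boundary on an unbounded scale. For $a\in\mathbb Z^d$ with $\max_j|a_j|=i$, cut $a+[0,1)^d$ into $\lceil e^{\sqrt i}\rceil^d$ equal half-open cubes. Their images under $\Lambda$ are called boxes of level $i$. Write $i_R$ for the level of a box $R=R_X\times R_Y$.

Split the indices into halves $S_1,S_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a half $S$, take five disjoint groups of size $\nu=\lfloor n/10\rfloor$ from the other half and proceed as follows.

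1. Let $G$ apply the marginal empirical distribution functions of group 1 coordinatewise. Transform the other groups by $G$.
2. In group 2, let $n_R$, $n_R^X$, and $n_R^Y$ count the points in $R$, the $X$-parts in $R_X$, and the $Y$-parts in $R_Y$. Call $R$ active if $n_R\ge n^\delta$, where $\delta=1/(2\ell+4)$. For active $R$, put
$$N_R=\lfloor n_R/8\rfloor,\qquad \hat\theta_R=\frac{\nu n_R}{n_R^Xn_R^Y},\qquad x_R=2\log\log n+i_R.$$
3. Take the first $4N_R$ points of group 3 in $R$ as the $W_i$. Form the $W_i'$ by joining the first $4N_R$ $X$-parts of group 4 in $R_X$ to the first $4N_R$ $Y$-parts of group 5 in $R_Y$. Rescale these points by the coordinatewise increasing affine map $\psi_R$ from $R$ onto $[0,1)^d$.
4. Apply the one-box procedure with $N=N_R$ and $x=x_R$ to obtain $(g_R,\hat D_R)$. If there are too few points for it to be defined, use $(1,0)$.

Let $\hat r(z)=\hat\theta_R\,g_R(\psi_R(Gz))$ when $Gz$ lies in an active box $R$, and let $\hat r(z)=0$ otherwise. Define
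$$\tilde I_S=\frac1{|S|}\sum_{i\in S:\,\hat r(Z_i)>0}\log\hat r(Z_i)-\frac{\sum_{i,j\in S,\,i\ne j}\hat r(X_i,Y_j)}{|S|(|S|-1)}+1+\sum_{R\text{ active}}\frac{n_R}\nu\hat D_R,\tag{5}$$
and put $\tilde I=(|S_1|\tilde I_{S_1}+|S_2|\tilde I_{S_2})/n$.

A classical histogram estimate protects against irregular distributions. Let $M=\lceil e^{\sqrt{\log n}}\rceil$ and $T_n(z)=(\lceil MF_{n,j}(z_j)\rceil/M)_{j\le d}$, where the $F_{n,j}$ are the marginal empirical distribution functions of the whole sample. Let $H_n$ be the MI of the empirical law of the $T_n(Z_i)$. The estimator $\hat I$ is the point of $[H_n-1/\log n,\ H_n+1/\log n]$ nearest to $\tilde I$. It depends on the data only through coordinatewise ranks.

**Consistency of the Estimation.** Put
$$\gamma=\frac{4s}{4s+d},\qquad\rho_n(s)=\Big(\frac{\sqrt{\log\log n}}n\Big)^{\gamma}.$$

**Theorem 2.** *Let $0<s_0\le\ell+1$ and $B>0$. There are constants $C$ and $n_0$, depending only on $d,\ell,s_0,B$, such that a and b hold for all $n\ge n_0$, $t>0$, $s\in[s_0,\ell+1]$, and all laws in $\mathcal C(s,B)$.*

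*a) The estimator $\hat I$, which uses none of $s,s_0,B$, satisfies*
$$\Pr\{|\hat I-\hat I_0|>t\rho_n(s)\}\le C/t+C/\log n.$$

*b) If $s$ is known, replace $\hat D$ in each box by $D_m$, where $m$ is the smallest power of 16 with $m\ge N^{2/(4s+d)}$. Then the same bound holds with $n^{-\gamma}$ in place of $\rho_n(s)$.*

*c) For every law of $(X,Y)$, with or without densities or atoms, both estimators converge almost surely to $MI\in[0,\infty]$.*

Parts *a* and *b* improve the rate in Eq. **1** when $s>3/4$. For Gaussian and Clayton copulas, they give $O_P(n^{-1+\epsilon})$ for any $\epsilon>0$ once $\ell$ is large enough. Part *c* gives divergence when $MI=\infty$ without a regularity condition. It comes from the histogram alone.

**Optimality of the Rate.** Let $c_0$ be a copula density satisfying Eq. **2**, and let $\mathcal Q=[1/4,3/4]^d$. For $0<\beta\le\frac12\min_{\mathcal Q}c_0$, let $\mathcal N(s,\beta)$ consist of the densities $c_0+f$ such that $f$ vanishes outside $\mathcal Q$, integrates to zero in each single coordinate, and has $\|f\|_{C^s([0,1]^d)}\le\beta$. These are copula densities with the same $c^\circ$, and they lie in a common class $\mathcal C(s,B')$. Below, the marginals are uniform and known, $\check I_n$ is an arbitrary estimator, and $\hat I_0$ is computed from the true density.

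**Theorem 3.** *Fix such $c_0$, $s>0$, and $\beta$.*

*a) There is $b>0$ such that*
$$\liminf_n\ \inf_{\check I_n}\ \sup_{c\in\mathcal N(s,\beta)}\Pr{}_c\{|\check I_n-\hat I_0|>bn^{-\gamma}\}\ge1/3.$$

*b) For every estimator sequence and every positive sequence $a_n=o(n^{-\gamma})$, there is a fixed $c\in\mathcal N(s,\beta)$ under which $\check I_n-\hat I_0$ is not $O_P(a_n)$.*

*c) For every $s_0\in(0,s)$, there is $b>0$ such that*
$$\liminf_n\ \inf_{\check I_n}\ \sup_{s'\in[s_0,s]}\ \sup_{c\in\mathcal N(s',\beta)}\Pr{}_c\{|\check I_n-\hat I_0|>b\rho_n(s')\}\ge1/2.$$

In part *c*, one $B'$ serves all $s'\in[s_0,s]$. Thus both rates in *Theorem 2* are exact near every copula in the class, including the iterated logarithm. Knowing the marginals does not improve them.

## Test for Independence and Weak Dependence

**Corollary.** *Let $0<s\le\ell+1$.*

*a) If $s>d/4$, then $\sqrt n(\hat I-MI)\to N(0,\operatorname{Var}\log r(Z))$ in distribution for each law in $\mathcal C(s,B)$.*

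*b) Along any sequence of laws in $\mathcal C(s,B)$ with $MI/\rho_n(s)\to\infty$, we have $\hat I/MI\to1$ in probability.*

Under independence, $\hat I_0=0$. Hence, for $t_n\to\infty$, the test that rejects when $\hat I>t_n\rho_n(s)$ has vanishing size over the independent laws in $\mathcal C(s,B)$. Its power in this class tends to one when $MI/\{t_n\rho_n(s)\}\to\infty$. Rates of this form are known for the squared $L^2$ separation in independence testing (20). Part *b* shows that MI can also be measured at such scales. When $s>d/4$, this does not follow from an oracle approximation of order $o_P(n^{-1/2})$.

## Discussion

The error in estimating MI generally stops improving at root-$n$, but the optimal distance to the oracle keeps the exponent $4s/(4s+d)$ at every smoothness. Remainders of this order already occur in the expansions of refs. 5 and 7, which treat bounded densities in the observed coordinates. Our contribution is to attain this order from ranks, for unbounded copula densities and unknown smoothness, and to prove matching lower bounds. Our rates hold in probability, so they do not conflict with the larger cost of adaptation in squared error (8). The repeated sample splitting was chosen to simplify the proofs, and we make no claim about performance at moderate sample sizes.

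## SI Appendix

In sections B–D, sample sizes are large, and constants in $\lesssim$ and $\asymp$ depend only on $d,\ell,s_0$ and on $B$ or $B_1$. The same holds for $\kappa>0$, whose value may decrease from line to line.

### A. Proof of Theorem 1

On $[0,1]$, put
$$b_h(u)=\int_0^1K_h(u-t)\,dt,\qquad a_h(t)=\int_0^1\frac{K_h(u-t)}{b_h(u)}\,du.$$
For small $h$, we have $b_h\ge1/4$, the function $a_h$ is continuous, and $\int_0^1a_h=1$. Let $\mathcal K$ be the distribution function of $K$. Dominated convergence gives
$$\lim_{h\to0}a_h(0)=\int_0^\infty K(y)/\mathcal K(y)\,dy=\log2\ne1.$$
We can therefore fix $h$ with $a_h$ nonconstant. By the Weierstrass theorem, some polynomial $f$ has $\int_0^1f=0$ and $\int_0^1a_hf\ne0$.

For small $\epsilon>0$, the function $c(u,v)=1+\epsilon f(u)f(v)$ is a positive copula density, and $MI\le\int(c-1)^2=O(\epsilon^2)$. Put $f_h(u)=b_h(u)^{-1}\int_0^1K_h(u-t)f(t)\,dt$, so that $\int f_h=\int a_hf$.

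Almost surely, the empirical law of the $(u_i,v_i)$ converges weakly to $c$. The translates of $K_h$ are bounded and equicontinuous on $[0,1]$, so the three leave-one-out kernel averages converge uniformly to their positive limits. Hence, almost surely,
$$\hat I_3(h)\to\iint c(u,v)\log\{1+\epsilon f_h(u)f_h(v)\}\,du\,dv=\epsilon\Big(\int a_hf\Big)^2+O(\epsilon^2).$$
This limit exceeds MI for small $\epsilon$. ∎

### B. Analysis of One Box

In this section, $W_i=G(U_i)$ and $W_i'=G(U_i')$. The $U_i$ and $U_i'$ are independent, with densities $p$ and $q$ on $[0,1)^d$. The map $G$ is deterministic and acts coordinatewise through nondecreasing maps $G_j$ of $[0,1)$ into itself. We assume that
$$\|\log p\|_{C^s}\le B_1,\qquad\|\log q\|_{C^s}\le B_1,\qquad1\le x\le B_1\log N,$$
and that, for every interval $J\subset[0,1)$,
$$\big||G_j^{-1}J|-|J|\big|\le B_1\{(|J|\log N/N)^{1/2}+\log N/N\}.\tag{S1}$$
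Write $\bar v=v\circ G$ and $\eta_m=(m\log N/N)^{1/2}$, and define
$$A_mf(u)=\int L_m(Gu,Gu')f(u')\,du',\qquad A_m^\perp f=f-A_mf,\qquad e_m(f)=\min_{v\in\mathcal V_m^{6\ell}}\|f-\bar v\|.$$
The following lemma shows that $A_m$ behaves almost like an orthogonal projection, although $G$ may be a step function.

**Lemma.** *Let $m\le N/\log^2N$ be a power of two.*

*(i) We have $\sup_u|Gu-u|\lesssim(\log N/N)^{1/2}$. The preimage of a cell is a product of intervals of lengths $\asymp1/m$. The operator $A_m$ is symmetric and has norm $\lesssim1$ on $L^\infty$ and $L^2$.*

*(ii) For $v\in\mathcal V_m^{6\ell}$, we have $\sup_z|\int L_m(z,Gu)\bar v(u)\,du-v(z)|\lesssim\eta_m\|v\|$.*

*(iii) For bounded $f$ and $h$,*
$$\|A_m^\perp f\|\lesssim e_m(f)+\eta_m\|f\|,\qquad\Big|\int hA_m^\perp f\Big|\lesssim e_m(f)e_m(h)+\eta_m\|f\|\|h\|.$$

*(iv) If $\|f\|_{C^s}\lesssim1$, some $v\in\mathcal V_m^\ell$ has $\|f-\bar v\|\lesssim m^{-s}+(\log N/N)^{1/2}$.*

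*Proof.* (i) If $G_j(u)=z$, then $|G_j^{-1}[0,z)|\le u\le|G_j^{-1}[0,z]|$. The first two claims now follow from Eq. **S1**. The kernel $L_m$ is symmetric, is $O(m^d)$, and vanishes unless its arguments share a cell. This gives the $L^\infty$ bound, and Schur's test gives the $L^2$ bound.

(ii) For a subinterval $J$ of a side of a cell, the error in Eq. **S1** is $O(\eta_m/m)$. A power of the coordinate, rescaled to $[0,1)$ on that side, is an average of indicators of such intervals. Take products over the coordinates and use equivalence of norms on polynomials. For a cell $E$ and a polynomial $f$ of degree at most $12\ell$ in each variable, we get
$$\Big|\int_{G^{-1}E}\bar f-\int_Ef\Big|\lesssim\eta_mm^{-d}\sup_E|f|.$$
Apply this to $f=L_m(z,\cdot)v$.

(iii) Let $v$ attain $e_m(f)$, so that $\|\bar v\|\le2\|f\|$. Since $\eta_m=o(1)$, part (ii) gives $\|v\|\lesssim\|\bar v\|$ and then $\|A_m^\perp\bar v\|\lesssim\eta_m\|f\|$. The first bound follows by writing $f=\bar v+(f-\bar v)$. For the second, decompose $h$ in the same way and use the symmetry of $A_m^\perp$.

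(iv) If $s\le1$, let $v$ equal, on each cell, a value of $f$ on the preimage of that cell. If $s>1$, use cellwise Taylor polynomials and $\|f-\bar f\|\lesssim(\log N/N)^{1/2}$. ∎

Put $\alpha=s/(2s+d)$, $\varepsilon=N^{-\alpha}\log^2N$, and
$$\sigma=p-\bar gq,\qquad D=\int\Big\{p\log\frac p{\bar gq}-\sigma\Big\}.$$

**Proposition.** *There is an event $\mathcal E$, with $\Pr(\mathcal E^c)\le CN^{-\kappa}+4e^{-x}\log N$, such that $\|\sigma\|\lesssim\varepsilon$ on $\mathcal E$ and*
$$E\{|\hat D-D|1_{\mathcal E}\}\lesssim(\sqrt x/N)^\gamma.$$
*For the value of $m$ in Theorem 2b, $E\{|D_m-D|1_{\mathcal E}\}\lesssim N^{-\gamma}$.*

*Proof.* **Step 1: the pilot.** Let $m_0$ be the largest power of two not exceeding $N^{1/(2s+d)}$. It is admissible. Since $d\ge2$, part (i) of the lemma shows that each $f$ with $\|f\|_{C^s}\lesssim1$ satisfies
$$\|f-\bar f\|\lesssim(\log N/N)^{\min(s,1)/2}\lesssim m_0^{-s}.$$
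For admissible $m\ge m_0$, apply part (ii) to a cellwise Taylor approximation of $p$. This gives $\|EL_m\hat p_0-p\|\lesssim m_0^{-s}+\eta_m$.

Expand $L_m\hat p_0$ in the orthonormal cellwise Legendre basis. Each coefficient is an average of variables with variance $O(1)$ and size $O(m^{d/2})$. Bernstein's inequality and a union bound give
$$\|L_m\hat p_0-EL_m\hat p_0\|\lesssim(m^d\log N/N)^{1/2}$$
for all admissible $m$, with probability $1-O(N^{-1})$. The same bounds hold for $\hat q_0$.

On this event, for admissible $m\ge m_0$, both densities are estimated with error $O(\zeta_m/\log N)=o(1)$. The projection $\Pi_m$ is uniformly bounded in supremum norm, and $p/q$ and $1/p$ have bounded $C^s$ norms. Therefore
$$\|g_m-p/q\|+\|w_m-1/p\|\lesssim\zeta_m/\log N.$$
It follows that $\hat m\le m_0$. Comparing $\hat m$ with $m_0$ gives $\|g-p/q\|+\|w-1/p\|\lesssim\varepsilon$, and hence
$$g,w\in\mathcal V_{m_0}^\ell,\qquad\|g\|+\|w\|\lesssim1,\qquad\|\sigma\|+\|1-\bar wp\|\lesssim\varepsilon.\tag{S2}$$
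From now on, condition on a batch 0 for which Eq. **S2** holds.

**Step 2: expansion of the loss.** We have $D=\int p\{-\log(1-\sigma/p)-\sigma/p\}$ and $1/p=\bar w+\bar w(1-\bar wp)+O(\varepsilon^2)$. Taylor's formula gives
$$D=\int\sigma^2(\tfrac12\bar w+\tau)+O(\varepsilon^4),\qquad\tau=\tfrac12\bar w(1-\bar wp)+\tfrac13\bar w^2\sigma,\qquad\|\tau\|\lesssim\varepsilon.\tag{S3}$$

We consider only $m\in\mathcal M$ with $m\ge m_1=N^{2/(4s+d)}/\log N$. Note that $m_1\ge m_0$. Call a quantity negligible if it is $\lesssim N^{-\kappa}m^{d/2}/N$ uniformly over these $m$. With $b=(k^{-s}+N^{-1/2})\log^2N=o(1)$, the following are negligible:
$$N^{-1}\log^3N,\qquad\varepsilon N^{-1/2},\qquad\varepsilon^4,\qquad\eta_m\varepsilon^2,\qquad\varepsilon b^2.$$
Indeed, their ratios to $m^{d/2}/N$ decrease in $m$, so it suffices to check $m=m_1$. There, up to logarithms, $m^{d/2}/N=N^{-\gamma}$, and the five quantities decay with exponents
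$$1,\qquad\tfrac12+\alpha,\qquad4\alpha,\qquad\tfrac12-\tfrac1{4s+d}+2\alpha,\qquad\alpha+\tfrac34\gamma.$$
All of these exceed $\gamma$, because
$$\alpha>\frac\gamma4,\qquad\frac12-\frac1{4s+d}\ge\frac\gamma2,\qquad\frac12+\alpha-\gamma=\frac{d^2}{(4s+2d)(4s+d)}>0.\tag{S4}$$
The gaps are bounded away from zero for $s\in[s_0,\ell+1]$.

**Step 3: bias.** The conditional mean of $D_m$ given batches 1 and 3 is $D_m^*=\int\sigma\bar F_m$. Put $h=p/2-\sigma/3$. Then $E(\hat\tau\circ G)=\tau+\bar w^2A_k^\perp h$. By independence of the batches,
$$\begin{aligned}ED_m^*-\int\sigma^2(\tfrac12\bar w+\tau)={}&-\tfrac12\int\bar w\sigma A_m^\perp\sigma-\int\sigma\tau A_k^\perp\sigma\\&+\int\sigma^2\bar w^2A_k^\perp h-\int\sigma\bar w^2(A_k^\perp\sigma)(A_k^\perp h).\end{aligned}\tag{S5}$$

At any resolution of at least $m_0$, replace $p$ and $q$ by their approximations from part (iv). Since $g,w\in\mathcal V_{m_0}^\ell$, this approximates $\sigma$, $h$, $\bar w\sigma$, $\sigma\tau$, and $\sigma^2\bar w^2$ using degrees at most $2\ell$, $2\ell$, $3\ell$, $6\ell$, and $6\ell$, respectively. The error in part (iv) is $O(\varepsilon)$ at these resolutions, as are $\sigma$ and $\tau$. Hence
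$$e_m(\sigma)+e_m(\bar w\sigma)\lesssim m^{-s}+(\log N/N)^{1/2},$$
and, if $k\ge m_0$,
$$e_k(\sigma)+e_k(h)\lesssim b,\qquad e_k(\sigma\tau)+e_k(\sigma^2\bar w^2)\lesssim\varepsilon b.$$
The last two bounds also hold if $k<m_0$. In that case $\varepsilon\le b$, so we may approximate $\sigma$, $\sigma\tau$, and $\sigma^2\bar w^2$ by zero, and $p$ by part (iv).

By part (iii), the first term on the right of Eq. **S5** is $O(m^{-2s}+N^{-1}\log N+\eta_m\varepsilon^2)$. The next two are $O(\varepsilon b^2+\eta_k\varepsilon^2)$. So is the last, because $\|A_k^\perp\sigma\|\lesssim\min(\varepsilon,b+\eta_k\varepsilon)$ and $\|A_k^\perp h\|\lesssim b+\eta_k$. Together with Eq. **S3**, this gives
$$|ED_m^*-D|\le C_1m^{-2s}+\text{a negligible term}.\tag{S6}$$

**Step 4: variance.** For a fixed $f$, the integral $\int f\cdot(L_m\hat\sigma_t)\circ G$ is an empirical mean with variance $\lesssim\|A_mf\|_2^2/N\lesssim\|f\|_2^2/N$. The same holds for $\hat p_t$ and at resolution $k$. Part (i) also gives, uniformly in $z$,
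$$E\{L_m\hat\sigma_1(z)\}^2\lesssim\varepsilon^2+m^d/N,\qquad E\hat\tau(z)^2\lesssim1+k^d/N.$$
Given batch 3, the variance of $D_m^*$ is therefore $\lesssim\varepsilon^2(1+\|\hat\tau\circ G\|_2^2)/N$. Its conditional mean is a constant plus $\int\sigma(A_k\sigma)(\hat\tau\circ G)$, which has variance $\lesssim\varepsilon^4/N$. Thus
$$(\operatorname{Var}D_m^*)^{1/2}\lesssim\varepsilon N^{-1/2}+\varepsilon k^{d/2}/N,\tag{S7}$$
which is negligible. Since $k^{2d}=m^{3d/2}\le Nm^d$, independence of batches 1 and 3 also yields
$$EV_m=N\,E(D_m-D_m^*)^2\lesssim\sup_zEF_m(z)^2\lesssim\varepsilon^2+m^d/N.\tag{S8}$$
Eqs. **S6**–**S8** prove the claim for known $s$.

We also need a bound on $\|F_m\|$. By Chernoff's bound, with probability $1-O(N^{-1})$, every cell at every resolution $j$ in use contains $\lesssim Nj^{-d}+\log N$ points of batches 1 and 3. On this event,
$$\|F_m\|\lesssim1+\frac{m^d\log N}N+\Big(1+\frac{k^d\log N}N\Big)^2\lesssim\Big(1+\frac{m^d}N\Big)\log^2N.\tag{S9}$$

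**Step 5: selection.** Let $m_*$ be the smallest power of 16 with $C_1m_*^{-2s}\le\lambda_{m_*}/2$. Then $m_*\asymp(N/\sqrt x)^{2/(4s+d)}$. Consequently $m_*\in\mathcal M$, $m_*\ge m_1$, and $\lambda_{m_*}\asymp(\sqrt x/N)^\gamma$.

The set $\mathcal M$ has at most $\log N$ elements. By Eqs. **S6** and **S7** and Chebyshev's inequality, $|D_m^*-D|\le\lambda_m$ for all $m\ge m_*$ in $\mathcal M$, with probability $1-O(N^{-\kappa})$.

Theorem 4 of ref. 17, applied to both signs, states the following. For $N$ independent identically distributed variables in an interval of length $a$, with unbiased sample variance $V$, the sample mean is within
$$(2xV/N)^{1/2}+7ax/\{3(N-1)\}$$
of its expectation with probability at least $1-4e^{-x}$. Apply this to batch 2, given the other batches, with $a=2(1+\|g\|)\|F_m\|$. We obtain an event $\mathcal E$ of the stated probability on which Eqs. **S2** and **S9** hold and $D\in\mathcal I_m$ for all $m\ge m_*$.

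On $\mathcal E$, after the move into $\mathcal I_{m_*}$, the distance to $D$ is at most $|\mathcal I_{m_*}|$. Later moves are projections onto intervals containing $D$ and cannot increase this distance. By Eqs. **4**, **S8**, and **S9**,
$$E\{|\mathcal I_{m_*}|1_{\mathcal E}\}\lesssim\lambda_{m_*}+\varepsilon(x/N)^{1/2}+(N^{-1}+\lambda_{m_*}^2)\log^3N\lesssim\lambda_{m_*}.\qquad∎$$

### C. Proof of Theorem 2 *a* and *b* for $\tilde I$

By rank invariance, we may assume uniform marginals. It suffices to compare $\tilde I_S$ with $\hat I_{0,S}=|S|^{-1}\sum_{i\in S}\log r(Z_i)$ for each half $S$. The logit of a uniform variable has exponential tails, so Eq. **2** bounds every moment of $\log r(Z)$ uniformly over the class.

**Step 1: ranks and counts.** The length $|G_j^{-1}J|$ is a sum of $\nu|J|+O(1)$ consecutive uniform spacings. Represent the spacings as independent exponential variables divided by their sum. Bernstein's inequality for the $O(n^2)$ consecutive sums shows that $G$ satisfies Eq. **S1**, with $n$ in place of $N$ and for all intervals $J\subset[0,1]$, with probability $1-O(n^{-1})$.

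Put $\pi_R=\int_{G^{-1}R}c$, $\mu_R=\int_{G^{-1}R}c^\circ$, and $\theta_R=\pi_R/\mu_R$. The number $\mu_R$ is a product of two marginal probabilities, each at least $\pi_R$. Hence $\mu_R\ge\pi_R^2$.

At most $(\nu+1)^d$ boxes have a nonempty preimage. With probability $1-O(n^{-1})$, Bernstein's inequality therefore gives
$$|n_R-\nu\pi_R|\lesssim(n\pi_R\log n)^{1/2}+\log n$$
for all of them, with the analogous bounds for $n_R^X$ and $n_R^Y$. Condition on groups 1 and 2 satisfying all these bounds. Inactive boxes then have $\pi_R\lesssim n^{\delta-1}$. Active boxes satisfy
$$N_R\asymp n\pi_R\gtrsim n^\delta,\qquad\Big|\frac{n_R}{\nu\pi_R}-1\Big|+\Big|\frac{\hat\theta_R}{\theta_R}-1\Big|\lesssim\Big(\frac{\log n}{N_R}\Big)^{1/2}.\tag{S10}$$

Every point of a box of level at least $i$ has a coordinate within $e^{1-i}$ of 0 or 1. By Eq. **S1**, the probability that $GZ$ lies in such a box or in no box is $\lesssim e^{-i}+\log n/n$. Active boxes thus have $\pi_R\lesssim e^{-i_R}$ and $i_R\le\log n$.

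There are $\lesssim(1+i)^{d-1}e^{d\sqrt i}$ boxes of level $i$, and hence $n^{o(1)}$ boxes of level at most $\log n$. Let $\Omega$ be the union of the preimages of the active boxes. From now on, sums run over active boxes. Since $\delta<1/(2\ell+3)\le1-\gamma$,
$$\Pr(Z\notin\Omega)\le n^{\delta-1+o(1)}\lesssim n^{-\gamma-\kappa},\qquad E|\log r(Z)|1_{\Omega^c}(Z)\lesssim n^{-\gamma}.\tag{S11}$$
The second bound uses Hölder's inequality and a high moment of $\log r$. Moreover,
$$\sum_R(1+i_R)\pi_RN_R^{-\gamma}\lesssim n^{-\gamma}\sum_R(1+i_R)e^{-(1-\gamma)i_R}\lesssim n^{-\gamma}.\tag{S12}$$

**Step 2: reduction to section B.** Fix an active $R$, and let $\chi_R$ be the coordinatewise increasing affine map from $[0,1)^d$ onto $G^{-1}R$. For a side $J=[a,a')$ of $R$, we have $|G_j^{-1}J|\ge\pi_R$. Eq. **S1** then gives $n|J|\gtrsim N_R$ and
$$|G_j^{-1}J|=|J|\{1+O((\log n/N_R)^{1/2})\}.$$
Divide the global bound for subintervals of $J$ by this length. Since $\log n\asymp\log N_R$, the map $\psi_R\circ G\circ\chi_R$ satisfies Eq. **S1** with $N=N_R$.

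Let $p$ and $q$ be the densities proportional to $c\circ\chi_R$ and $c^\circ\circ\chi_R$. The side $J$ has logit length $\omega\le e^{-\sqrt{i_R}}$, so $|J|\lesssim\omega a(1-a)$. In particular, $a$ and $1-a'$ are both $\gtrsim n^{\delta-1}$. By Eq. **S1**, each $u\in G_j^{-1}J$ therefore has $u\asymp a$ and $1-u\asymp1-a$.

The $j$th derivative of $\Lambda^{-1}$ at $u$ is $O(\{u(1-u)\}^{-j})$. Thus $\Lambda^{-1}\circ\chi_R$ takes values in $[-i_R-C,i_R+C]^d$, and its derivatives of orders $1,\dots,\ell+1$ are $O(\omega)$. By Eq. **2** and the chain rule, $\log p$ and $\log q$ differ from constants by functions with $C^s$ norm
$$\lesssim(1+i_R)^B\omega^{\min(s,1)}\lesssim1.$$
The constants are also bounded, because $p$ and $q$ integrate to one. Finally, $x_R\lesssim\log N_R$.

Extend groups 3–5 to infinite independent sequences. The first $4N_R$ hits then have exactly the distribution assumed in section B, with one $B_1$ for all boxes. Since $4N_R\le n_R/2$, all required hits occur in the actual groups, except with probability $O(n^{-1})$.

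Let $\mathcal E'$ be the event that this happens and that the event of the proposition holds for every active box. A union bound gives
$$\Pr(\mathcal E'^c)\lesssim n^{-\kappa}+\log n\sum_Re^{-x_R}\lesssim1/\log n.$$
Write $D_R$, $\sigma_R$, and $\varepsilon_R$ for the quantities $D$, $\sigma$, and $\varepsilon$ of box $R$. Since $x_R\lesssim(1+i_R)\log\log n$, the proposition and Eq. **S12** give
$$E\Big\{1_{\mathcal E'}\sum_R\frac{n_R}\nu|\hat D_R-D_R|\Big\}\lesssim\sum_R\pi_R(\sqrt{x_R}/N_R)^\gamma\lesssim\rho_n(s).\tag{S13}$$
For known $s$, the bound is $n^{-\gamma}$.

**Step 3: the deleted half.** Condition on all five groups, on the event $\mathcal E'$. Let $\mathcal U$ be the average of $\hat r(X_i,Y_j)$ in Eq. **5**, and put
$$\Xi=\frac1{|S|}\sum_{i\in S}1_\Omega(Z_i)\log\frac{\hat r}r(Z_i)-\mathcal U+1.$$
Then
$$\tilde I_S-\hat I_{0,S}=\Xi+\sum_R\frac{n_R}\nu\hat D_R-\frac1{|S|}\sum_{i\in S}1_{\Omega^c}(Z_i)\log r(Z_i).\tag{S14}$$
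The last term has expected absolute value $O(n^{-\gamma})$ by Eq. **S11**.

In the coordinates of box $R$, we have $\hat r/r=y_R\bar g_Rq/p=1+O(\varepsilon_R)$, where $y_R=\hat\theta_R/\theta_R$. Also, $E\mathcal U=E(\hat r/r)(Z)$ and $\int\bar g_Rq=1-\int\sigma_R$. Hence
$$E\Xi=\Pr(Z\notin\Omega)-\sum_R\pi_R\Big\{D_R+(y_R-1-\log y_R)-(y_R-1)\int\sigma_R\Big\}.$$
We have $D_R\lesssim\varepsilon_R^2$ by Eq. **S3**, and $\varepsilon_R(\log n/N_R)^{1/2}\lesssim N_R^{-\gamma}$ by Eq. **S4**. Eqs. **S10**–**S12** therefore give
$$\Big|E\Xi+\sum_R\frac{n_R}\nu D_R\Big|\lesssim n^{-\gamma}.$$

The two first-order projections of the U-statistic $\mathcal U$ are $E\{(\hat r/r)(Z)\mid X\}$ and $E\{(\hat r/r)(Z)\mid Y\}$. Each has variance at most $E\{(\hat r/r)(Z)-1\}^2$. The kernel satisfies
$$E\hat r(X,Y')^2\lesssim\sum_R\pi_R^2/\mu_R\le n^{o(1)}.$$
Hoeffding's variance formula now gives
$$\operatorname{Var}\Xi\lesssim\frac1n\Big\{\sum_R\pi_R\varepsilon_R^2+\Pr(Z\notin\Omega)\Big\}+n^{-2+o(1)}\lesssim n^{-2\gamma}.$$
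The last step uses $\pi_R\varepsilon_R^2/n\asymp\pi_R^2\varepsilon_R^2/N_R\lesssim(\pi_RN_R^{-\gamma})^2$ and Eqs. **S11** and **S12**.

Insert these bounds and Eq. **S13** into Eq. **S14**. We obtain $E\{1_{\mathcal E'}|\tilde I_S-\hat I_{0,S}|\}\lesssim\rho_n(s)$, or $n^{-\gamma}$ for known $s$. Markov's inequality proves *a* and *b* for $\tilde I$.

### D. Completion of the Proof of Theorem 2

Consider first an arbitrary law. Let $MI_n$ be the MI of the population law of $T_n(Z)$, with $T_n$ held fixed. By data processing, $MI_n\le MI$.

The cells of $T_n$ are at most $(M+1)^d=n^{o(1)}$ rectangles. By the Vapnik–Chervonenkis inequality, with probability $1-O(n^{-2})$, the empirical and true probabilities of all rectangles differ by at most $\Delta=C(\log n/n)^{1/2}$. For $y,y'\in[0,1]$ with $|y-y'|\le\Delta\le1/e$, we have $|y\log y-y'\log y'|\le\Delta\log(1/\Delta)$. Hence
$$|H_n-MI_n|\le n^{-1/3}$$
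on this event. By the Borel–Cantelli lemma, this holds almost surely for all large $n$.

Almost surely, $T_n\to F$ uniformly. The law of $T_n(Z)$ and the product of its two marginals therefore converge weakly to those of $F(Z)$. Kullback–Leibler divergence is jointly lower semicontinuous under weak convergence (21). Each coordinate of $F(Z)$ determines the corresponding coordinate of $Z$ almost surely, even when there are atoms. Thus $\liminf MI_n\ge MI$. Since $|\hat I-H_n|\le1/\log n$, part *c* follows.

Now take a law in $\mathcal C(s,B)$ with uniform marginals. On the event above, the cells of $T_n$ have sides $O(1/M)$. On a cell contained in $[M^{-1/2},1-M^{-1/2}]^d$, Eq. **2** bounds the oscillation of $\log r$ by $C(\log M)^BM^{-\min(s,1)/2}$. The ratio of the cell's joint and product probabilities is an average of $r$ over the cell. These cells therefore contribute $O(M^{-\kappa})$ to $MI-MI_n$.

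The other cells have total probability $y\lesssim M^{-1/2}$. They contribute at most $C\sqrt y$ to MI by the Cauchy–Schwarz inequality, and at least $y\log y$ to $MI_n$ by the log-sum inequality. Hence $MI-MI_n\lesssim M^{-\kappa}=o(1/\log n)$.

Chebyshev's inequality for $\hat I_0$ now gives $|\hat I_0-H_n|\le1/\log n$ with probability $1-O(n^{-1}\log^2n)$. On that event, $|\hat I-\hat I_0|\le|\tilde I-\hat I_0|$. Section C then proves *a* and *b*. ∎

### E. Proof of Theorem 3

We reduce the problem to testing and use the random-sign and multiscale mixtures of Ingster (22) and Spokoiny (23).

Take a nonzero smooth function $\phi$ with compact support in $(0,1)$ and integral zero. For a power of two $m\ge4$, tile $\mathcal Q$ by cells $E$ of side $1/m$. Let $\phi_E$ be $\phi^{\otimes d}$ transferred affinely to $E$. For signs $\xi_E=\pm1$, put
$$f_\xi=am^{-s'}\sum_E\xi_E\phi_E.$$
If $a>0$ is small, then $c_0+f_\xi\in\mathcal N(s',\beta)$ for all $m$, $\xi$, and $s'\in(0,s]$.

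Let $O_n$ be the oracle computed from $c_0$. It is a statistic, because the marginals are known. Under $c_0+f_\xi$, the difference $\hat I_0-O_n$ is the sample mean of $\log(1+f_\xi/c_0)$. Since $c_0$ is bounded above and away from zero on $\mathcal Q$, this mean has expectation $\gtrsim a^2m^{-2s'}$ and variance $\lesssim a^2m^{-2s'}/n$. If $nm^{-2s'}\to\infty$, then for some $b_0>0$, uniformly in $\xi$,
$$\Pr\{\hat I_0-O_n>b_0a^2m^{-2s'}\}\to1.\tag{S15}$$

Let $\mathcal L$ be the likelihood ratio with respect to $c_0$, averaged over uniform signs. Consider two such ratios, with resolutions $m\le m'$ and amplitudes $A,A'$, where the amplitude is the factor $am^{-s'}$. Then
$$E_{c_0}\mathcal L\mathcal L'=E_{\xi,\xi'}\Big(1+\int\frac{f_\xi f'_{\xi'}}{c_0}\Big)^n\le\exp(Cn^2A^2A'^2m'^{-d}).\tag{S16}$$
Indeed, given $\xi$, the integral is a sum of at most $m'^d$ independent signs with coefficients $O(AA'm'^{-d})$. The bound follows from $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$.

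*a)* Take $s'=s$ and $m\asymp n^{2/(4s+d)}$. Eq. **S16** gives $E_{c_0}\mathcal L^2\le e^{Ca^4}$. For small $a$, the total variation distance between the mixture and the null law is at most $1/4$. The two error probabilities of any test then sum to at least $3/4$.

Choose $b$ with $2bn^{-\gamma}\le b_0a^2m^{-2s}$, and reject $c_0$ when $\check I_n-O_n>bn^{-\gamma}$. By Eq. **S15**, each error probability is at most the supremum in the theorem plus $o(1)$. That supremum is therefore at least $3/8-o(1)$.

*b)* The set $\mathcal N(s,\beta)$ is complete in the metric $\|c-c'\|_{C^s}$. For an integer $j\ge1$, let $\mathcal F_j$ consist of its members with
$$\Pr{}_c\{|\check I_n-\hat I_0|>ja_n\}\le1/4\quad\text{for all }n\ge j.$$
By Fatou's lemma, each probability is lower semicontinuous in $c$, so $\mathcal F_j$ is closed. Every nonempty open subset of $\mathcal N(s,\beta)$ contains a neighborhood of the same form with another center. Part *a*, applied there, shows that $\mathcal F_j$ has empty interior. By Baire's theorem, some $c$ belongs to no $\mathcal F_j$. Under this $c$, the error is not $O_P(a_n)$.

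*c)* Put $l_n=\log\log n$ and $j_n=\lfloor\sqrt{\log n}\rfloor$. Choose powers of two $m_1<\dots<m_{j_n}$ with $m_{i+1}/m_i\ge\log n$, such that the numbers $s_i$ defined by $m_i^{4s_i+d}=n^2/l_n$ lie in $[s_0,s]$. This is possible because $(2\log n)^{j_n}=n^{o(1)}$. Then $m_i^{-2s_i}=\rho_n(s_i)$.

For $i\le j$, the exponent in Eq. **S16** is $Ca^4l_n(m_i/m_j)^{d/2}$. If $Ca^4<1/2$, the average $\bar{\mathcal L}$ of the $j_n$ ratios satisfies
$$E_{c_0}\bar{\mathcal L}^2\le(\log n)^{Ca^4}/j_n+\exp(l_n/\log n)\to1.$$
The two error probabilities of any test thus sum to at least $1-o(1)$. Take $b=b_0a^2/2$, and reject when $\check I_n-O_n>b\rho_n(s)$. Since $\rho_n(s)\le\rho_n(s_i)$, Eq. **S15** again bounds each error probability by the supremum in the theorem plus $o(1)$. ∎

### F. The Corollary and the Examples

*Proof of the corollary.* If $s>d/4$, then $\rho_n(s)=o(n^{-1/2})$. Part *a* follows from *Theorem 2* and the central limit theorem for $\hat I_0$.

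For *b*, put $\xi=\log r(Z)$. Since $Ee^{-\xi}=1$,
$$MI=E(\xi+e^{-\xi}-1)\gtrsim E\min(\xi^2,1).$$
All moments of $\xi$ are bounded over the class, so Hölder's inequality gives $E\xi^2\le C_aMI^{1-a}$ for each $a\in(0,1)$. Choose $a$ with $\gamma(1+a)<1$. Eventually $MI\ge n^{-\gamma}$, and then
$$\operatorname{Var}(\hat I_0)/MI^2\le C_an^{\gamma(1+a)-1}\to0.$$
*Theorem 2a* completes the proof. ∎

*Examples.* If $c\in C^s([0,1]^d)$ is bounded away from zero, then $c^\circ$ has the same two properties. Eq. **2** follows because $\Lambda$ has bounded derivatives of every order. The Gaussian and Clayton families are closed under taking marginals, so for them it suffices to check $c$.

For a nonsingular Gaussian copula, $\log c(\Lambda(t))$ is a quadratic polynomial in $z(t_1),\dots,z(t_d)$, where $z=\Phi^{-1}\circ\Lambda$ and $\Phi$ is the standard normal distribution function. We have $z'=h(z)$, where $h=\Phi(1-\Phi)/\Phi'$ is bounded and $h'(z)=1-2\Phi(z)+zh(z)$. By induction, $z$ and all its derivatives grow at most polynomially.

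For the Clayton copula with parameter $\theta>0$,
$$\log c(u)=\text{const}-(1+\theta)\sum_j\log u_j-(d+1/\theta)\log\Sigma,\qquad\Sigma=\sum_ju_j^{-\theta}-d+1.$$
With $u=\Lambda(t)$, this grows at most linearly in $t$. Each derivative of positive order of $\log u_j$ with respect to $t_j$ is bounded. Each derivative of $u_j^{-\theta}$ is therefore $O(u_j^{-\theta})=O(\Sigma)$. Hence all derivatives of positive order of $\log c\circ\Lambda$ are bounded, and Eq. **2** holds for every $s$.

## References

1. Zeng X, Xia Y, Tong H (2018) Jackknife approach to the estimation of mutual information. *Proc Natl Acad Sci USA* 115:9956–9961.
2. Kraskov A, Stögbauer H, Grassberger P (2004) Estimating mutual information. *Phys Rev E* 69:066138.
3. Berrett TB, Samworth RJ, Yuan M (2019) Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *Ann Stat* 47:288–318.
4. Birgé L, Massart P (1995) Estimation of integral functionals of a density. *Ann Stat* 23:11–29.
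5. Laurent B (1996) Efficient estimation of integral functionals of a density. *Ann Stat* 24:659–681.
6. Kerkyacharian G, Picard D (1996) Estimating nonquadratic functionals of a density using Haar wavelets. *Ann Stat* 24:485–507.
7. Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
8. Mukherjee R, Tchetgen Tchetgen E, Robins J (2015) Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.
9. Holzmann H, Meister A (2026) Local polynomial density ratio estimation. arXiv:2609.38412.
10. Li F (2026) Mutual information estimation via triangular transport maps: Finite sample guarantees and sample allocation. arXiv:2611.00471.
11. Pál D, Póczos B, Szepesvári C (2010) Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. arXiv:1003.1954.
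12. Purkayastha S, Song PXK (2022) fastMI: A fast and consistent copula-based estimator of mutual information. arXiv:2212.10268.
13. Ding AA, Li Y (2013) Copula correlation: An equitable dependence measure and extension of Pearson's correlation. arXiv:1312.7214.
14. Nguyen X, Wainwright MJ, Jordan MI (2010) Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans Inf Theory* 56:5847–5861.
15. Robins J, van der Vaart A (2006) Adaptive nonparametric confidence sets. *Ann Stat* 34:229–253.
16. Lepskii OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab Appl* 35:454–466.
17. Maurer A, Pontil M (2009) Empirical Bernstein bounds and sample variance penalization. *Proceedings of the 22nd Conference on Learning Theory*. arXiv:0907.3740.
18. Goldenshluger A, Nemirovski A (1997) On spatially adaptive estimation of nonparametric regression. *Math Methods Stat* 6:135–170.
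19. Geenens G, Charpentier A, Paindaveine D (2017) Probit transformation for nonparametric kernel estimation of the copula density. *Bernoulli* 23:1848–1873.
20. Albert M, Laurent B, Marrel A, Meynaoui A (2022) Adaptive test of independence based on HSIC measures. *Ann Stat* 50:858–879.
21. Posner EC (1975) Random coding strategies for minimum entropy. *IEEE Trans Inf Theory* 21:388–391.
22. Ingster YI (2000) Adaptive chi-square tests. *J Math Sci* 99:1110–1119.
23. Spokoiny VG (1996) Adaptive hypothesis testing using wavelets. *Ann Stat* 24:2477–2498.
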